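# Identifying Heterogeneous Long-term Causal Effects via Data Combination: A Complete Criterion for Two Experiments and Undecidability in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-term causal effects are commonly studied by combining confounded observational data with experiments that record only some of the variables. Known graphical methods give sufficient conditions for such a combination to determine the effect, but an exact characterization has been missing. For one or two experiments, we give a necessary and sufficient condition that applies to every causal graph and can be checked in polynomial time. We show that two experiments can already identify effects that do-calculus cannot derive. Our main result is that, for a fixed sufficiently large number of experiments, identifiability is undecidable. This holds even when the observational study records every variable, all experiments randomize the same binary treatment, and all distributions are finite and strictly positive. Consequently, no effective extension of do-calculus is both sound and complete for data combination.

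## I. Introduction

Experiments usually end before the outcome of interest can be measured. Observational records reach that outcome, but they are confounded. Data combination uses each source to repair the other [2]–[5]. Chen et al. [1] construct multiply robust estimators of the Heterogeneous Long-term Causal Effect (HLCE) under an equi-confounding assumption, and they propose other identification assumptions as a next step. Behind all such methods lies a more basic question: **given the causal graph and the variables recorded in each study, do the data determine the long-term effect?**

When every study records every variable, the answer is known. A polynomial-time algorithm decides identifiability, and do-calculus derives every identifiable effect [6]–[11]. Short-term experiments violate this premise by design. For experiments that record arbitrary subsets of the variables, sound algorithms are available [13]–[15]. To our knowledge, it has remained open whether do-calculus, or any other procedure, is complete in this setting.

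This paper answers that question. The contributions are as follows.

- For one or two short-term experiments, we characterize identifiability of the HLCE on every graph (Theorem 1). When the criterion holds, a minimum-distance estimator attains the root-$n$ rate on finite state spaces.
- We exhibit a six-variable design with two experiments whose effect is identifiable but has no do-calculus derivation (Theorem 2).
- We prove that identifiability is undecidable for a fixed number of experiments (Theorem 3). The identifiable designs are not even recursively enumerable, so adding rules to do-calculus cannot make it complete.

## II. Related Work

**Long-term Causal Inference.** Identification has been obtained from surrogacy [2], latent unconfoundedness [3], equi-confounding [1], [4], and proxies [4], [5]. Each approach supplies a sufficient assumption for a particular structure. We instead ask for all structures in which the graph alone suffices.

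**Graphical Identification.** The district factorization of Tian and Pearl [7] underlies the completeness theorems for observational data [8], [9] and for fully recorded experiments [10], [11]. Lee and Shpitser [12] extend completeness to marginals that are closed under taking ancestors. For general marginals, Tikka and Karvanen [13] and Lee and Bareinboim [14] give sufficient criteria, and do-search [15] searches over do-calculus derivations. The closest work is [14]. Our cells are analogous to its embedding factors, and our one-experiment formula is an instance of that approach. The new parts of Theorem 1 are necessity and the use of overlapping cells. The counterexamples build on the parity constructions of [8], [10], [11]. The matrix identity in Theorem 2 is the simplest case of Isbell's zigzag argument [17]. It also underlies identification from two bridge functions [16], where the existence of the bridges is an assumption.

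**Undecidability.** Conditional independence implication is undecidable [18], [19]. That problem permits arbitrary lists of independence constraints, whereas ours permits only one causal graph. Like [19], we start from a word problem for finite groups [21], [22]. The use of an involution represented by $-I$ is borrowed from the theory of nonlocal games [20].

## III. Problem Definition, Assumptions

Let $\mathcal G$ be an acyclic directed mixed graph on a finite set $V$. Bidirected edges represent unobserved confounders. The set $V$ contains a treatment $A\in\{0,1\}$, a real-valued long-term outcome $Y$ with no children, and a possibly empty set $X$ of covariates that are not descendants of $A$. The remaining vertices are other baseline or short-term variables.

An observational study records all of $V$. For $r=1,\dots,k$, experiment $r$ randomizes $A$ and records a set $S_r\subseteq V\setminus\{A,Y\}$. We call $(\mathcal G,A,Y,X,S_1,\dots,S_k)$ a *design*.

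**Task:** Decide from the design whether the data determine the HLCE
$$\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x].$$

**Assumption 1 (Causal Model).** Each vertex takes finitely many values. The bidirected edges carry independent latent variables $U$. Each vertex $v$ is drawn from a probability kernel $p_v$ given its parents and the latent variables on its incident edges.

For $H\subseteq V$, write
$$Q[H]=\mathbb E_U\prod_{v\in H}p_v .$$
The observational law is $P=Q[V]$. The law under the intervention $A=a$ is $P_a=Q[V\setminus\{A\}]$, evaluated at $A=a$.

**Assumption 2 (Positivity).** Every configuration of $V$ has positive probability under $P$.

**Assumption 3 (Validity of the Experiments).** Experiment $r$ reveals the marginal laws $P_0(S_r)$ and $P_1(S_r)$.

We refer to $P$ and these marginals as the *data distributions*.

**Definition 1 (Identifiability).** A quantity is identifiable in a design if it takes the same value in any two models that satisfy Assumptions 1–3 and have the same state spaces and data distributions.

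This is the usual nonparametric definition. In particular, the design does not fix the sizes of the state spaces.

## IV. Identification with One or Two Experiments

### A. Districts and Cells

The *districts* of a set $H$ are its connected components under the bidirected edges of the induced graph $\mathcal G[H]$. Put $V^*=X\cup\{Y\}$. Let $D$ be the set of ancestors of $V^*$ after $A$ is deleted, with each vertex counted as its own ancestor. Then
$$P_a(x,y)=\sum_{D\setminus V^*}\ \prod_{C}Q[C],\tag{1}$$
where $C$ ranges over the districts of $D$. A sum indexed by a vertex set runs over the values of those vertices.

**Definition 2 (Confounded District).** Let $C$ be a district of $D$. Starting from $H=V$, alternate two steps until nothing changes: replace $H$ by the ancestors of $C$ in $\mathcal G[H]$, and replace $H$ by its district containing $C$. Call the result $H(C)$. The district $C$ is *confounded* if $H(C)\ne C$.

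This is the standard identification recursion [7]–[9]. If $C$ is unconfounded, it computes $Q[C]$ from $P$.

**Definition 3 (Cell).** For $S\subseteq V$, the *$S$-cells* are the connected components of $\mathcal G[D]$ after deleting all directed edges that leave a vertex of $S$. A *closed cell of experiment $r$* is an $S_r$-cell $K$ with $K\cap V^*\subseteq S_r$. Its kernel is
$$\Phi_K=\sum_{K\setminus S_r}Q[K].$$

A cell is a union of districts joined through unrecorded variables. Experiment $r$ determines $\Phi_K$, as shown in Appendix A. Cells from different experiments are treated as distinct. The next two lemmas hold for every $k$.

**Lemma 1 (Sufficient Condition).** Suppose there are closed cells $K_1,\dots,K_p$ such that every confounded district lies in exactly one of them. Then $P_a(X,Y)$ is identifiable for both values of $a$.

**Lemma 2 (Necessary Condition).** If $\tau$ is identifiable, then there are real weights $n_K$ on the closed cells such that $\sum_{K\supseteq C}n_K=1$ for every confounded district $C$.

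The proofs are in Appendices A and B. The cells in Lemma 1 may come from different experiments and may overlap in unconfounded districts.

### B. Complete Criterion

Link two confounded districts when they lie in a common closed cell. Call the connected components of this relation *clusters*.

**Theorem 1 (Complete Criterion).** For $k\in\{1,2\}$, the following are equivalent:

(a) $\tau$ is identifiable.

(b) $P_0(X,Y)$ and $P_1(X,Y)$ are identifiable.

(c) Each cluster is covered by the closed cells of a single experiment, which may depend on the cluster.

Condition (c) can be checked in polynomial time. When it holds and $k=1$,
$$P_a(x,y)=\sum\ \prod_{K\text{ closed}}\Phi_K\prod_{C\text{ in no closed cell}}Q[C],\tag{2}$$
where the sum is over the variables of $D\setminus V^*$ not already summed in a kernel $\Phi_K$.

**Corollary 1 (Convergence Rate).** Suppose (c) holds. Fix the state spaces and $c_0>0$, and consider the models in which every entry of $P$ is at least $c_0$. Observe $n$ independent units from the observational study and from each experimental arm. Choose a model that minimizes, to within $n^{-1/2}$, the largest discrepancy between its data distributions and the empirical frequencies. Its HLCE satisfies $\max_x|\hat\tau(x)-\tau(x)|=O_p(n^{-1/2})$, uniformly over these models.

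Both results are proved in Appendix C. In the graph of [1], the short-term outcome $S$ and the outcome $Y$ form a confounded district. No closed cell contains $Y$, so an additional restriction such as equi-confounding is unavoidable. If the confounder affects only $A$ and $S$, the only confounded district is the closed cell $\{S\}$. Formula (2) then recovers identification under latent unconfoundedness [3].

### C. Incompleteness of Do-calculus

Consider the design with $X=\emptyset$, edges
$$Z_1\to Z_2,\qquad Z_j\to W_j\to Y,\qquad A\to W_j,\qquad A\leftrightarrow W_j\qquad(j=1,2),$$
and recorded sets $S_1=\{W_1,Z_2\}$ and $S_2=\{Z_1,W_2\}$.

**Theorem 2 (Incompleteness).** In this design $\tau$ is identifiable. With bivariate laws written as matrices and $+$ denoting the Moore–Penrose inverse,
$$P_a(W_1,W_2)=P_a(W_1,Z_2)\,P(Z_1,Z_2)^{+}\,P_a(Z_1,W_2),\tag{3}$$
and $P_a(y)=\sum_wP(y\mid w)P_a(w)$. However, even for binary variables, no function of the data distributions that equals $\tau$ is differentiable at the data distributions of every model.

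The proof is in Appendix D. A do-calculus derivation expresses $P_a(y)$ through sums, products and quotients of entries of the data distributions. Such an expression is differentiable wherever those entries are positive. Hence do-calculus cannot derive this effect.

## V. Identification with Many Experiments

We now state the main result.

**Theorem 3 (Undecidability).** There is an absolute constant $k_0$ such that, for each fixed $k\ge k_0$, no algorithm decides whether $\tau$ is identifiable in a given design with $k$ experiments. This holds already for $X=\emptyset$.

**Corollary 2 (No Complete Calculus).**

(a) The identifiable designs with $k_0$ experiments are not recursively enumerable. Thus no proof system with mechanically checkable finite proofs is both sound and complete for identifiability.

(b) Given a directed acyclic graph and $k_0+2$ sets of vertices, it is undecidable whether the marginals on the first $k_0+1$ sets determine the marginal on the last, among finite strictly positive Bayesian networks on that graph.

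The proof passes through a problem about matrices arranged on a cycle.

**Definition 4 (Ring System).** A ring system has sites $i\in\mathbb Z_m$, where $m\ge3$, a nonempty finite set $B_i$ at each site, and a list of *blocks*. A block is either a set $E\subseteq B_i$ or a pair $(E,E')$ with $E\subseteq B_i$ and $E'\subseteq B_{i+1}$.

A *solution* assigns a real $d_{i-1}\times d_i$ matrix $M_i(T)$ to every $T\subseteq B_i$, for some finite dimensions $d_i$. The two kinds of block require, respectively,
$$M_i(T)=M_i(T\cup E),\qquad M_i(T)M_{i+1}(T')=M_i(T\cup E)M_{i+1}(T'\cup E')\tag{4}$$
for all $T$ disjoint from $E$ and all $T'$ disjoint from $E'$. The system is *rigid* if every solution satisfies
$$\operatorname{tr}\big[M_1(\emptyset)\cdots M_m(\emptyset)\big]=\operatorname{tr}\big[M_1(B_1)\cdots M_m(B_m)\big].\tag{5}$$

The elements of $B_i$ stand for unknown causal mechanisms. When two models are compared, $T$ lists the mechanisms taken from the second model. Equations (4) express agreement on the experiments, and (5) expresses agreement on the target.

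**Lemma 3 (From Rings to Designs).** Suppose the blocks of a ring system are divided into $k$ families, and no two blocks in a family share a site. One can compute a design with $k$ experiments and $X=\emptyset$ in which $\tau$ is identifiable if and only if the system is rigid.

Call a word in a group *finitely trivial* if it maps to the identity in every finite quotient. We use two published results.

- **Slobodskoi's theorem** ([21], in the form given in [22, Section 2]). There is a finitely presented group $\Gamma_0$ for which no algorithm decides whether a given word is finitely trivial.
- **Mal'cev's theorem** [23]. In a finitely generated subgroup of $\mathrm{GL}_N(\mathbb C)$, every nonidentity element has a nonidentity image in some finite quotient.

**Lemma 4 (From Words to Rings).** There is a constant $k_0$ with the following property. From a word $g$ in $\Gamma_0$, one can compute a ring system, with its blocks divided into $k_0$ families as in Lemma 3, that is rigid if and only if $g$ is finitely trivial.

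The lemmas are proved in Appendices E and F, and Theorem 3 and Corollary 2 in Appendix G. The cycle is what brings in group theory. A trace ignores nilpotent parts, so we can restrict to subspaces on which the relevant matrices are invertible. On those subspaces, the equations supplied by the experiments become the relations of a group.

## VI. Conclusion

With one or two short-term experiments, a simple graphical test decides whether the HLCE is identifiable. With two experiments, identification can already require operations beyond do-calculus. With a fixed larger number, no complete test or calculus exists.

Undecidability is a worst-case statement about nonparametric models. If all observed and latent state spaces are fixed and finite, quantifier elimination decides the question. Our constant $k_0$ depends on a presentation of $\Gamma_0$ and has not been optimized. The cases $3\le k<k_0$ remain open.

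## Appendix A. Proof of Lemma 1

We use four immediate properties of $Q$. The kernel $Q[H]$ depends only on $H$ and its parents. It factorizes over the districts of $H$. Summing it over a vertex $v$ with no children in $H$ gives $Q[H\setminus\{v\}]$. Finally, $0<P\le Q[H]\le1$.

The following fact is due to Tian and Pearl [7]. We include its proof.

**Fact.** Let $S\subseteq H\subseteq V$. Let $K$ be a component of $\mathcal G[H]$ after deleting the directed edges that leave vertices of $S$. Then $\sum_{K\setminus S}Q[K]$ can be computed from $\sum_{H\setminus S}Q[H]$ by sums, products and quotients.

*Proof.* Order $H$ topologically and list $S$ as $s_1<\dots<s_n$. Let $H_i$ consist of the vertices up to and including $s_i$, with $H_0=\emptyset$. Put
$$R_i=\sum_{H_i\setminus S}Q[H_i],\qquad R_{K,i}=\sum_{(K\cap H_i)\setminus S}Q[K\cap H_i].$$
Summing the given kernel over $s_{i+1},\dots,s_n$ gives $R_i$. A vertex of $H\setminus S$ occurs only in the factor of its own component, so $R_i=\prod_KR_{K,i}$. Moreover, $R_{K,i}=R_{K,i-1}$ unless $s_i\in K$. Therefore
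$$\sum_{K\setminus S}Q[K]=R_{K,n}=\prod_{i:\,s_i\in K}R_i/R_{i-1}.\qquad\square$$

The case $S=H$ justifies the district step in Definition 2, and the ancestor step is a marginalization. Thus $P$ determines $Q[C]$ for every unconfounded $C$. The case $H=D$, $S=S_r\cap D$ shows that experiment $r$ determines the kernels of its closed cells.

Now take models 0 and 1 with the same data distributions. Begin with (1) in model 0. For $j=1,\dots,p$, replace the factors of the districts in $K_j$ by their values in model 1.

Just before step $j$, all factors in $K_j$ have their model-0 values. Indeed, its confounded districts have not yet been changed, and its unconfounded factors are equal in the two models. Let $r$ be the experiment of $K_j$. The variables in $K_j\setminus S_r$ lie outside $V^*$ and occur in no factor outside $K_j$. Summing them first shows that the expression depends on the factors in $K_j$ only through $\Phi_{K_j}$. This kernel is the same in both models, so step $j$ preserves the value of the expression.

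After step $p$, all factors have their model-1 values. Hence the models agree on $P_a(X,Y)$. $\square$

## Appendix B. Proof of Lemma 2

Suppose the weights do not exist. By linear algebra, there are real numbers $\kappa_C$, indexed by the confounded districts, such that
$$\sum_{C\subseteq K}\kappa_C=0\ \text{ for every closed cell }K,\qquad \sum_C\kappa_C\ne0.\tag{6}$$
We construct two models with equal data distributions and different effects. A *sign* is a variable with values $\pm1$.

**Step 1: Location of the confounded districts.** The set $H(C)$ is connected by bidirected edges, and each of its vertices has a directed path to $C$ within $H(C)$. If $A\notin H(C)$, then $H(C)\subseteq D$, which forces $H(C)=C$. So $A\in H(C)$ for every confounded $C$. In particular, $C$ contains a descendant of $A$, and $A$ has a child $v_0\in D$.

Let $K_Y$ be the $V^*$-cell containing $Y$. Every descendant of $A$ in $D$ has a directed path to $Y$ that avoids $X$. Hence $K_Y$ contains $v_0$ and all confounded districts.

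**Step 2: A family of parity models.** Give each $v\in D$ one sign $\sigma_{v\to w}$ for each child $w\in D$, and one further sign $\sigma_v$ if $v\in V^*$. Thus each vertex of $D$ has at least one $\sigma$-sign. Give each vertex of $V\setminus\{A,Y\}$ a spare sign $\zeta_v$, and put $\zeta_A=2A-1$. The value of a vertex other than $A$ is its tuple of signs, so $Y=\sigma_Y$. Put a fair latent sign $u_e$ on every bidirected edge within $D$.

For $v\in D$, let $\chi_v$ be the product of its own $\sigma$-signs, its incoming signs $\sigma_{w\to v}$, and its incident signs $u_e$. For $v=v_0$, include the additional factor $\zeta_A$. In this appendix, kernels are written as densities with respect to uniform distributions. Define
$$p_v=1+\theta_v\chi_v\quad(v\in D),\qquad p_v=1\quad(v\notin D),$$
where $0<\theta_v\le1/2$. For $H\subseteq D$, write $t_H=\prod_{v\in H}\theta_v$ and $\chi_H=\prod_{v\in H}\chi_v$.

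We have $\prod_vp_v=\sum_{H\subseteq D}t_H\chi_H$. A term survives averaging over the $u_e$ exactly when $H$ is a union of districts. The observational density is therefore
$$\prod_C(1+t_C\chi_C),\tag{7}$$
where each $\chi_C$ is free of the latent signs.

Now fix $A=a$ and also average over the vertices outside $S_r$. A term survives only if every unrecorded sign occurs an even number of times. This forces $H$ to be a union of closed cells of experiment $r$. So the experimental laws depend on $\theta$ only through the products $t_K$ over closed cells.

The same calculation with $V^*$ in place of $S_r$ gives the density $\prod_K(1+t_K\chi_K)$ for $(X,Y)$, with $K$ ranging over the $V^*$-cells. Only $\chi_{K_Y}$ involves $Y$, and it contains the factor $\zeta_AY$. It follows that
$$|\tau(x)|=2t_{K_Y}.\tag{8}$$

In model 0, set every $\theta_v=1/4$. In model 1, multiply $\theta_v$ by $\exp(\varepsilon\kappa_C/|C|)$ whenever $v$ lies in a confounded district $C$, with $\varepsilon>0$ small. By (6), (8) and Step 1, the two models have equal experimental laws and different effects. It remains to equalize their observational laws.

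**Step 3: Matching the observational law.** From now on, $p_v$ denotes the kernel in model 1. For each nonempty collection $\mathcal J$ of confounded districts, put
$$C_{\mathcal J}=\bigcup_{C\in\mathcal J}C,\qquad H_{\mathcal J}=\bigcup_{C\in\mathcal J}H(C),\qquad \Delta_{\mathcal J}=\prod_{C\in\mathcal J}(t_C^0-t_C^1),$$
where superscripts indicate the model. Every $H(C)$ contains $A$, so $H_{\mathcal J}$ is connected by bidirected edges. Add a new fair latent sign $s_e^{\mathcal J}$ to each bidirected edge within it.

For each $v\in H_{\mathcal J}\setminus C_{\mathcal J}$, choose a child $c_{\mathcal J}(v)\in H_{\mathcal J}$. Such a vertex $v$ is not $Y$, so $\zeta_v$ is defined. Choose numbers $\eta_v^{\mathcal J}$, $v\in H_{\mathcal J}$, of equal absolute value and with product $\Delta_{\mathcal J}$. For $v\in H_{\mathcal J}$, set
$$f_v^{\mathcal J}=\eta_v^{\mathcal J}\prod_{e\ni v}s_e^{\mathcal J}\prod_{w:\,c_{\mathcal J}(w)=v}\zeta_w\ \times\begin{cases}\chi_v,&v\in C_{\mathcal J},\\ \zeta_vp_v,&v\notin C_{\mathcal J}.\end{cases}$$
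This function depends only on $v$, its parents and its incident latent variables. It averages to zero over $v$ and tends to zero with $\varepsilon$. For small $\varepsilon$, the functions
$$\tilde p_v=p_v+\sum_{\mathcal J:\,v\in H_{\mathcal J}}f_v^{\mathcal J}$$
are therefore strictly positive kernels compatible with $\mathcal G$.

Expand $\prod_v\tilde p_v$ and average over the new latent signs. By connectedness, a surviving term uses $f_v^{\mathcal J}$ at all vertices of $H_{\mathcal J}$ or at none. All these sets contain $A$, so at most one collection $\mathcal J$ is used. Under an intervention on $A$, the factor of $A$ is absent and no collection can be used. Hence $P_0$ and $P_1$ are unchanged.

In the observational law, each added $\zeta$-factor and $s$-factor occurs twice and cancels. With $\Delta_\emptyset=1$, the new observational density is
$$\sum_{\mathcal J}\Delta_{\mathcal J}\prod_{C\in\mathcal J}\chi_C\prod_{C\notin\mathcal J}(1+t^1_C\chi_C)=\prod_C(1+t_C^0\chi_C).$$
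By (7), this is the observational density of model 0. Thus $\tau$ is not identifiable. $\square$

## Appendix C. Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Assume (c). For each cluster, choose an experiment that covers it, and take the closed cells of that experiment that meet the cluster. These cells are disjoint and contain no confounded district from another cluster. Lemma 1 gives (b), and (b) implies (a).

Assume (a). If $k=1$, Lemma 2 shows that every confounded district lies in a closed cell, which is (c). Let $k=2$. Write $\nu_r(C)$ for the weight from Lemma 2 of the closed cell of experiment $r$ containing $C$, and put $\nu_r(C)=0$ if there is none. Then $\nu_1(C)+\nu_2(C)=1$. Linked districts agree in one coordinate, hence in both. So $(\nu_1,\nu_2)$ is constant on each cluster. Some coordinate is nonzero, and the corresponding experiment covers the cluster.

Each $H(C)$ is found after at most $|V|$ shrinking steps, and cells and clusters are connected components. This gives polynomial time. For $k=1$ the cells are disjoint, and summing their unrecorded variables in (1) gives (2). $\square$

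*Corollary 1.* All entries of the data distributions are at least $c_0$. On this range, the formulas in Appendix A for $\Phi_K$ and for unconfounded $Q[C]$ are Lipschitz. Suppose the data distributions of two models differ by at most $\Delta$ in each entry.

Repeat the replacement argument of Appendix A, resetting the unconfounded factors of $K_j$ to their model-0 values before step $j$. All factors are bounded by one, so each reset and each replacement changes (1) by $O(\Delta)$. The same holds for replacing any unconfounded factors left at the end. Since $P(x)\ge c_0$, the effects also differ by $O(\Delta)$. For the fitted and true models, the triangle inequality gives $\Delta=O_p(n^{-1/2})$ uniformly. $\square$

## Appendix D. Proof of Theorem 2

We first give a construction that is also used in Appendix E. Start with a directed acyclic graph of *background* variables, including variables $Z_j$. Add $A$, variables $W_j$, and $Y$, with edges
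$$Z_j\to W_j\to Y,\qquad A\to W_j,\qquad A\leftrightarrow W_j.\tag{9}$$
In every model on this graph, $P_a$ is the product of the background law, the channels $P_a(w_j\mid z_j)$, and $P(y\mid w)$. The observational law determines the first and last factors.

**Channel construction.** Fix a positive background law and functions $f_j$ of sufficiently small absolute value. Let the latent variable on $A\leftrightarrow W_j$ be a vector of independent signs $U_j(z)$ with means $f_j(z)$. Let $\pi$ be the joint mass function of all these signs, and let $\pi_0$ be the uniform one. Set
$$P(A=1\mid U=u)=\frac{\pi_0(u)}{2\pi(u)}\in(0,1).$$
Put $W_j=U_j(Z_j)$ when $A=1$, and let $W_j$ be a fresh fair sign when $A=0$. Let $Y$ be a sign with conditional mean $\frac12\prod_jW_j$.

Then $P(A=1)=1/2$, and $U$ is uniform given $A=1$. Observationally, $A$ and the $W_j$ are therefore fair, mutually independent, and independent of the background. So $P$ is positive and does not depend on the $f_j$. The law $P_0$ does not depend on them either. Under $P_1$, the $W_j$ are conditionally independent with means $f_j(Z_j)$. Hence
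$$\tau=\tfrac12\,\mathbb E\prod_jf_j(Z_j).\tag{10}$$

**Identification.** Write $B=P(Z_1,Z_2)$. Let $N_1$ and $N_2$ be the channel matrices, oriented so that $P_a(W_1,W_2)=N_1BN_2$. The experiments give $N_1B$ and $BN_2$. Since $BB^+B=B$, equation (3) follows.

**Nondifferentiability.** Let $Z_1,Z_2$ be fair signs with correlation $b$, and apply the channel construction with $f_j(z)=\lambda_jz$. The data distributions are affine functions of $(b,\lambda_1b,\lambda_2b)$, while $\tau=\lambda_1\lambda_2b/2$. Differentiability at the common data distributions with $b=0$ would give constants $c,c',c''$ such that
$$\lambda_1\lambda_2b/2=cb+c'\lambda_1b+c''\lambda_2b+o(b)\qquad(b\to0)$$
for all small $\lambda_1,\lambda_2$. Dividing by $b$ would make $\lambda_1\lambda_2$ affine on an open set, a contradiction. $\square$

## Appendix E. Proof of Lemma 3

**The design.** Regard the sets $B_i$ as disjoint. The background consists of roots $L_i$, $i\in\mathbb Z_m$, and variables $Z_j$, $j\in\bigcup_iB_i$. Order each $B_i$. For $j\in B_i$, the parents of $Z_j$ are $L_{i-1}$, $L_i$, and the earlier $Z$-variables of site $i$. Add $A$, the $W_j$ and $Y$ as in (9).

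Each family of blocks defines one experiment. It records:

- $W_j$ for every $j$ belonging to a block of the family;
- $Z_j$ for every other $j$;
- every $L_i$, except when the family has a two-site block on sites $i,i+1$.

Blocks in a family share no site. Thus the two $L$-variables at the outer ends of each block are recorded. They are distinct because $m\ge3$.

**Rigidity implies identifiability.** Take models 0 and 1 with equal data distributions. They have the same background law. Fix $a$ and a configuration $w=(w_j)$, and let $c_j^s(z)$ denote $P_a(w_j\mid Z_j=z)$ in model $s$. Define
$$M_i(T)_{l,l'}=P(L_i=l')\ \mathbb E\Big[\prod_{j\in T}c_j^1(Z_j)\prod_{j\in B_i\setminus T}c_j^0(Z_j)\ \Big|\ L_{i-1}=l,\ L_i=l'\Big].\tag{11}$$

Take a block $(E,E')$ and sets $T,T'$ as in (4). Form a product over $j\in B_i\cup B_{i+1}$ whose $j$th factor is

- $\mathbb I(W_j=w_j)$ if $j\in E\cup E'$;
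- $c_j^1(Z_j)$ if $j\in T\cup T'$;
- $c_j^0(Z_j)$ otherwise.

This product is a fixed function of the variables recorded in the block's experiment. Its conditional expectation under $P_a$, given $L_{i-1}=l$ and $L_{i+1}=l''$, is therefore equal in the two models. After multiplication by $P(L_{i+1}=l'')$, these two expectations are the $(l,l'')$ entries of the two sides of (4). One-site blocks are handled in the same way, conditioning on $L_{i-1}$ and $L_i$.

Thus (11) is a solution. The two traces in (5) are the values of $P_a(w)$ in models 0 and 1, so rigidity makes these values equal. The models also share $P(y\mid w)$, and hence they share $\tau$.

**Failure of rigidity implies failure of identifiability.** Take a solution that violates (5). Let $L_i$ be uniform on $\{\pm1\}^{d_i}$, so that $\mathbb EL_i=0$ and $\mathbb EL_iL_i^\top=I$. Let $Z_j=(Z_j^0,Z_j^1)\in\{\pm1\}^2$. Given the $L$-variables, give the $Z$-variables of site $i$ the density
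$$1+\varepsilon\sum_{T\subseteq B_i}L_{i-1}^\top M_i(T)L_i\prod_{j\in T}z_j^1\prod_{j\in B_i\setminus T}z_j^0$$
with respect to the uniform law. It is a positive probability density for small $\varepsilon>0$.

For $s\in\{0,1\}$, define model $s$ by the channel construction with $f_j(Z_j)=\delta Z_j^s$ and small $\delta>0$. The two models have the same $P$ and $P_0$.

Write $E^0=\emptyset$ and $E^1=E$. Suppose an experiment records $W_j$ for $j\in E\subseteq B_i$ and $Z_j$ for $j\in B_i\setminus E$. The uniform average of $z_j^t(1+\delta w_jz_j^s)$ over $z_j$ is $\delta w_j\mathbb I(t=s)$. So under $P_1$, the density of the recorded variables of site $i$, given the $L$-variables, is
$$1+\varepsilon\delta^{|E|}\prod_{j\in E}w_j\sum_{T\subseteq B_i\setminus E}L_{i-1}^\top M_i(T\cup E^s)L_i\prod_{j\in T}z_j^1\prod_{j\in B_i\setminus(T\cup E)}z_j^0.\tag{12}$$
The sites are conditionally independent given the $L$-variables. For a site in no block, (12) does not depend on $s$. By (4), the same holds for a one-site block.

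For a two-site block, multiply its two factors (12) and average over the unrecorded $L_i$, which occurs in no other factor. The terms linear in $\varepsilon$ vanish. The quadratic term depends on $s$ only through the products $M_i(T\cup E^s)M_{i+1}(T'\cup E'^s)$, which do not depend on $s$ by (4). All experimental laws therefore agree.

Finally, (10) gives the effect in model $s$ as
$$\tau^s=\tfrac12\,\varepsilon^m\delta^{\sum_i|B_i|}\operatorname{tr}\big[M_1(B_1^s)\cdots M_m(B_m^s)\big].$$
These two values differ. $\square$

## Appendix F. Proof of Lemma 4

**Step 1: A fixed group.** Write $[\alpha,\beta]=\alpha\beta\alpha^{-1}\beta^{-1}$ and define
$$\Gamma=\big\langle\,\Gamma_0,\ \omega,\ p,\ q,\ J\ \big|\ J=[[p,\omega],q],\ J^2=1\,\big\rangle .$$
Introduce letters for the prefixes of the relators and for all inverses. This gives a presentation of $\Gamma$ on a finite alphabet $\Lambda$ in which every relation has the form
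$$\alpha\beta=\gamma,\qquad \alpha,\beta\in\Lambda,\quad\gamma\in\Lambda\cup\{1\},$$
with $\gamma$ and $\alpha$ different symbols. The alphabet contains $\omega$, $J$, and the generators of $\Gamma_0$ with their inverses. The relations include $JJ=1$ and, for each letter $\alpha$, some relation $\alpha\beta=1$.

Add one more letter $h$ and put $\Sigma=\Lambda\cup\{h\}$, so that $|\Sigma|\ge3$. Encode letters as sets by $\langle\alpha\rangle=\{\alpha\}$ for $\alpha\in\Sigma$, and put $\langle1\rangle=\emptyset$.

**Step 2: The ring system.** Write $g=g_1\cdots g_\ell$, appending canceling pairs if needed so that $\ell\ge3$. Let $m$ be the least odd integer with $m\ge\ell$. *Bond $i$* joins sites $i$ and $i+1$. It carries the following *rules*, written $(\alpha,\beta\mid\alpha',\beta')$:

1. $(\alpha,1\mid1,\alpha)$ for each $\alpha\in\Lambda$.
2. $(\alpha,\beta\mid\gamma,1)$ for each relation $\alpha\beta=\gamma$.
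3. If $1\le i<\ell$, the rule $(h_i,1\mid g_i,h_{i+1})$. Here $h_1=\omega$, $h_\ell=g_\ell$, and $h_i=h$ otherwise.

In every rule, $\alpha\ne\alpha'$ and $\beta\ne\beta'$ as symbols. Rules on different bonds are regarded as different objects.

Let $B_i$ consist of $\Sigma$ and the rules on bonds $i-1$ and $i$. For a rule $R$, put
$$E(R,\alpha)=\{R\}\cup(\Sigma\setminus\langle\alpha\rangle).$$
Each rule $R=(\alpha,\beta\mid\alpha',\beta')$ on bond $i$ contributes two blocks on sites $i,i+1$:
$$\big(E(R,\alpha),E(R,\beta)\big),\qquad\big(E(R,\alpha'),E(R,\beta')\big).$$
Each site also has the one-site block $B_i\setminus\{J\}$.

The number of rules on a bond is at most a constant $r_0$ that does not depend on $g$. The bonds of a cycle split into three matchings. Hence the blocks can be divided into $k_0=6r_0+1$ families of the required kind.

**Step 3: If $g$ is finitely trivial, the system is rigid.** Take any solution. Since $\langle\alpha\rangle\cup E(R,\alpha)=\{R\}\cup\Sigma$, the two blocks of a rule $R$ give
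$$M_i(\langle\alpha\rangle)M_{i+1}(\langle\beta\rangle)=M_i(\{R\}\cup\Sigma)M_{i+1}(\{R\}\cup\Sigma)=M_i(\langle\alpha'\rangle)M_{i+1}(\langle\beta'\rangle).\tag{13}$$
The one-site block gives $M_i(\{J\})=M_i(B_i)$.

Let $\mathcal H_i=\mathbb C^{d_i}$ and $\mathcal H=\bigoplus_i\mathcal H_i$. For $\alpha\in\Lambda\cup\{1\}$, let $\hat\alpha$ be the operator on $\mathcal H$ that maps $\mathcal H_i$ to $\mathcal H_{i-1}$ by $M_i(\langle\alpha\rangle)$. Write $F=\hat1$. By cyclicity of the trace, (5) is equivalent to
$$\operatorname{tr}F^m=\operatorname{tr}\hat J^m.\tag{14}$$
For rules of the first two types, (13) says that
$$\hat\alpha F=F\hat\alpha,\qquad \hat\alpha\hat\beta=\hat\gamma F.$$
In particular, $\hat J^2=F^2$.

Let $\mathcal V$ be a generalized eigenspace of $F^{2m}=\hat J^{2m}$. It is invariant under every $\hat\alpha$. If its eigenvalue is zero, both $F$ and $\hat J$ are nilpotent on $\mathcal V$, so it contributes nothing to (14).

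Otherwise $F$ is invertible on $\mathcal V$. The operators $\rho(\alpha)=\hat\alpha F^{-1}$ on $\mathcal V$ satisfy all the relations, so they define a finite-dimensional representation of $\Gamma$. Applying the rules of the third type in order gives
$$M_1(\{\omega\})M_2(\emptyset)\cdots M_\ell(\emptyset)=M_1(\{g_1\})\cdots M_\ell(\{g_\ell\}).$$
Thus $(\rho(\omega)-\rho(g))F^\ell$ vanishes on $\mathcal V\cap\mathcal H_\ell$.

Since $F^{2m}$ preserves each $\mathcal H_i$, the space $\mathcal V$ is the direct sum of the spaces $\mathcal V\cap\mathcal H_i$. The operator $F$ permutes these spaces cyclically and commutes with the representation. Hence $\rho(\omega)=\rho(g)$ on all of $\mathcal V$.

By Mal'cev's theorem, finite triviality of $g$ implies $\rho(g)=I$. So $\rho(\omega)=I$, and the relation defining $J$ gives $\rho(J)=I$. This means that $\hat J=F$ on $\mathcal V$. Summing over the generalized eigenspaces proves (14).

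**Step 4: Otherwise, $J$ can be represented by $-I$.** Suppose $g$ has image $\bar g\ne1$ in a finite quotient $\bar\Gamma$ of $\Gamma_0$. Take the real vector space with basis $e_{t,\sigma}$, where $t\in\bar\Gamma$ and $\sigma\in\{\pm1\}^{\bar\Gamma}$. Let $N$ be its dimension.

Let $\Gamma_0$ act by left multiplication on $t$, and let $\omega$ act as $g$ does. Let $p$ multiply $e_{t,\sigma}$ by $\sigma(t)$. Let $q$ send $e_{t,\sigma}$ to the basis vector obtained by reversing the sign $\sigma(t)$.

The commutator $[p,\omega]$ multiplies $e_{t,\sigma}$ by $\sigma(t)\sigma(\bar g^{-1}t)$. Since $\bar g^{-1}t\ne t$, it anticommutes with $q$. We obtain a representation $\rho$ of $\Gamma$ with
$$\rho(\omega)=\rho(g),\qquad\rho(J)=-I.$$

Put $\rho_i(\alpha)=\rho(\alpha)$ for $\alpha\in\Lambda\cup\{1\}$. Put $\rho_i(h)=\rho(g_i\cdots g_\ell)$ for $1\le i\le\ell$, and $\rho_i(h)=I$ at any remaining site. Every rule on bond $i$ then satisfies
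$$\rho_i(\alpha)\rho_{i+1}(\beta)=\rho_i(\alpha')\rho_{i+1}(\beta').\tag{15}$$

**Step 5: Matrices for all subsets.** We first define $N\times N$ matrices $G_i(T,T')$ for $T\subseteq B_i$ and $T'\subseteq B_{i+1}$. For each side $(\alpha,\beta)$ of each rule $R$ on bond $i$, set
$$G_i\big(\langle\mu\rangle\cup E(R,\alpha),\ \langle\nu\rangle\cup E(R,\beta)\big)=\rho_i(\mu)\rho_{i+1}(\nu),\qquad\mu\in\{1,\alpha\},\ \nu\in\{1,\beta\}.$$
Set all other values to zero.

This definition is consistent. Different rules give different arguments. Because $\alpha\ne\alpha'$ and $\beta\ne\beta'$, the two sides of one rule share only the argument $(\{R\}\cup\Sigma,\{R\}\cup\Sigma)$. There they agree by (15).

Call $T\subseteq B_i$ *idle* if $T=\langle\mu\rangle$ for some $\mu\in\Sigma\cup\{1\}$. Call it *$R$-active* if $R$ is the only rule in $T$ and $|\Sigma\setminus T|\le1$.

Define a matrix $M_i^\circ(T)$ whose entries are $N\times N$ matrices. Its rows are indexed by $\{*\}\cup2^{B_{i-1}}$ and its columns by $\{*\}\cup2^{B_i}$. All entries are zero except the following:

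- If $T=\langle\mu\rangle$, entry $(*,*)$ is $\rho_i(\mu)$.
- If $T$ is active for a rule on bond $i$, entry $(*,T)$ is $I$.
- If $T$ is active for a rule on bond $i-1$, entry $(T_0,*)$ is $G_{i-1}(T_0,T)$ for each $T_0\subseteq B_{i-1}$.

Finally, put
$$M_i(T)=M_i^\circ(T)-M_i^\circ(B_i\setminus T).\tag{16}$$

**Step 6: Verification of the block equations.** Fix a two-site block $(E,E')=(E(R,\alpha),E(R,\beta))$ on bond $i$. We make three observations, which also hold for $E'$ at site $i+1$.

- A set disjoint from $E$ contains at most one letter. It is therefore idle or has $M_i^\circ=0$.
- A set containing $E$ is $R$-active or has $M_i^\circ=0$.
- For $T$ disjoint from $E$, the set $T\cup E$ is $R$-active exactly when $T$ is idle. In that case $T=\langle\mu\rangle$ with $\mu\in\{1,\alpha\}$.

These show that $M^\circ$ satisfies the two-site equation in (4). If $T=\langle\mu\rangle$ and $T'=\langle\nu\rangle$, both sides have the single nonzero entry $\rho_i(\mu)\rho_{i+1}(\nu)$ at $(*,*)$. In every other case, both sides vanish.

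Next, a product $M_i^\circ(\cdot)M_{i+1}^\circ(\cdot)$ vanishes if one argument is disjoint from its part of the block and the other contains its part. Indeed, one factor then uses only the index $*$ on bond $i$, and the other never uses it.

Now substitute (16) into the two-site equation and expand. All mixed products vanish. The products without complements agree, as just shown. The products with two complements agree by the same equation, applied to $B_i\setminus(T\cup E)$ and $B_{i+1}\setminus(T'\cup E')$. So $M$ satisfies every two-site equation.

For the one-site block, let $\Pi_i$ have entry $I$ at $(*,*)$ and zeros elsewhere. The sets $B_i$ and $B_i\setminus\{J\}$ contain several rules, so $M_i^\circ$ vanishes on them. Since $\rho(J)=-I$,
$$M_i(\emptyset)=M_i(B_i\setminus\{J\})=\Pi_i,\qquad M_i(\{J\})=M_i(B_i)=-\Pi_i.$$
These are exactly the one-site equations. Thus $M$ is a solution. Its two traces in (5) are $N$ and $(-1)^mN=-N$, so the system is not rigid. $\square$

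## Appendix G. Proofs of Theorem 3 and Corollary 2

Lemmas 3 and 4 compute from $g$ a design with $k_0$ experiments in which $\tau$ is identifiable exactly when $g$ is finitely trivial. Repeating an experiment gives any $k\ge k_0$. Slobodskoi's theorem now proves Theorem 3.

The words that are not finitely trivial can be enumerated by listing the homomorphisms from $\Gamma_0$ to finite permutation groups. If the identifiable designs could also be enumerated, running both enumerations would decide finite triviality. This proves Corollary 2(a).

For (b), delete $A$ and $Y$ from the graph in Appendix E. Supply the marginal on the background variables and the marginals on $S_1,\dots,S_{k_0}$, and ask for the marginal on all the $W_j$. The proof of Lemma 3, applied to $P_1$, shows that this marginal is determined exactly when the ring system is rigid. $\square$
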